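\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\g}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of consistent structure learning\\ for extremal tree models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremal tree models describe the dependence between the large values of a random vector by a tree. Engelke and Volgushev showed that this tree is consistently estimated by a minimum spanning tree based on empirical extremal correlations or empirical extremal variograms. We give a short, self-contained proof that uses no empirical process theory. The main difficulty, the estimation of the margins by ranks, is reduced to the strong law of large numbers for exponential variables. The number of exceedances may tend to infinity arbitrarily slowly. A quantitative form of the argument gives the known guarantees in growing dimensions, without the assumption on densities that was previously needed.
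\end{abstract}

\section{Introduction}

The damage caused by a flood or a financial crisis depends on which variables are large at the same time. Few observations carry information on this question, so that sparse models are important in multivariate extreme value theory. For the multivariate Pareto distributions that arise as limits of threshold exceedances \citep{RT06}, \citet{EH20} defined sparsity through conditional independence on a graph. Trees are the simplest connected graphs, and the corresponding models also describe the tails of Markov trees \citep{S20}.

The tree usually has to be learned from data. Following \citet{CL68}, one assigns a weight $\rho_{ij}$ to each pair of variables and computes a minimum spanning tree, that is, a tree whose edges have the smallest total weight. \citet{EV22} proposed weights based on two rank statistics, the empirical extremal correlation and the empirical extremal variogram, computed from the $k$ largest of $n$ observations. Their main result (their Theorem~2) says that both choices recover the true tree with probability tending to one, with no parametric assumption and even if $k/n$ has a small positive limit.

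Most of the work in their proof concerns the empirical variogram. This statistic selects the observations that are large in one coordinate and evaluates an unbounded function of the ranks in two other coordinates, which need not be large. \citet{EV22} write it in terms of integrals of bivariate and trivariate empirical tail copulas, and establish uniform rates for these functions on growing domains. A second route is the concentration inequality of \citet{ELV21}, which has an involved proof of its own. Later work has treated tree learning by tail dependence coefficients in a related model \citep{HPS22}, forests \citep{MES26}, and a different variogram estimator that clips the non-extreme coordinates \citep{HS26}.

In this paper we prove the theorem by comparing the empirical variogram directly with its version for known margins. On the logarithmic scale, the error made by replacing a uniform variable by its normalized rank is small as soon as the rank is large. Any $k$ observations have $k$ different ranks, so most of these ranks are large. The mean squared error is therefore small on \emph{all} subsamples of size $k$ simultaneously. This is a statement about a single coordinate, and it makes it irrelevant how the subsample was selected. What remains is an ordinary sample variance, to which Chebyshev's inequality applies. On the population level we need neither the product representation of extremal tree models nor Hall's marriage theorem, both of which enter the original proof.

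The tools are classical. Comparing rank scores with their uniform counterparts in mean square goes back to \citet{H61}, and a reduction to known margins is used for angular statistics of extremes by \citet{QZ26}. The facts on order statistics can be found in \citet{R89}. The exchange argument for spanning trees is standard and appears in this context in \citet[Appendix~F.5]{MES26}. From \citet{EV22} we keep two ideas: applying the second order condition at a shifted level, and combining independence at a separating node with the change of root formula of \citet[Corollary~3]{S20}. We prove what we need of both.

Sections~\ref{sec:models} and~\ref{sec:vario} introduce the models and the extremal variogram. The main result is Theorem~\ref{th:main} in Section~\ref{sec:est}, and Appendices~\ref{app:tail}--\ref{app:main} contain its complete proof. The extension to growing dimensions in Section~\ref{sec:hd} and Appendix~\ref{app:hd} is not needed for it. Our four theorems are numbered like their counterparts in \citet{EV22}.

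\section{Extremal graphical models}\label{sec:models}

\subsection{Multivariate Pareto distributions}

Let $V=\{1,\dots,d\}$ with $d\ge3$; for $d=2$ there is only one tree. Let $\g X=(X_i)_{i\in V}$ have eventually continuous marginal distribution functions $F_i$. If $F_i$ is continuous, put $U_i=1-F_i(X_i)$. Otherwise, add to this an independent uniform fraction of the jump of $F_i$ at $X_i$. In both cases $U_i$ is standard uniform, and there is a $q_0>0$ such that $U_i=1-F_i(X_i)$ whenever either side is less than $q_0$. Conditions~\eqref{eq:doa} and (B) below therefore mean the same for $\g U$ as for $1-F(\g X)$, up to the value of a constant. Operations on vectors are componentwise.

A multivariate Pareto vector $\g Y$ takes values in $\mathcal L=\{\g x\ge\g 0:\|\g x\|_\infty>1\}$ and satisfies
\begin{equation}\label{eq:hom}
\bP(Y_1>1)=\dots=\bP(Y_d>1),\qquad \bP(\g Y\in tA)=t^{-1}\bP(\g Y\in A)
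\end{equation}
for $t\ge1$ and Borel sets $A\subset\mathcal L$. The vector $\g X$ is in its domain of attraction if
\begin{equation}\label{eq:doa}
\lim_{q\to0}\bP(q/\g U\le\g x\mid \g U\not\ge q)=\bP(\g Y\le\g x)
\end{equation}
at all continuity points $\g x\in\mathcal L$. The extremal correlation and its version at level $q$ are
\[
\chi_{ij}=\bP(Y_i>1\mid Y_j>1),\qquad \chi_{ij}(q)=\bP(U_i<q\mid U_j<q).
\]
Under~\eqref{eq:doa} we have $\chi_{ij}(q/2)\to\bP(Y_i>2\mid Y_j>2)=\chi_{ij}$ as $q\to0$.

For $m\in V$, let $\g Y^m$ have the law of $\g Y$ given $Y_m>1$, and let $\g W^m=\g Y^m/Y^m_m$ be the extremal function. By~\eqref{eq:hom}, $\bP(Y^m_m>t,\g W^m\in A)=t^{-1}\bP(\g W^m\in A)$ for $t\ge 1$. Thus $Y^m_m$ is standard Pareto and independent of $\g W^m$.

\subsection{Extremal tree models}

Let $T=(V,E)$ be a tree, and let $\ph(ij;T)$ be the set of edges on the path from $i$ to $j$. We call $\g Y$ an extremal graphical model on $T$ if, for all disjoint $A,A',B\subset V$ such that $B$ separates $A$ from $A'$ in $T$,
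\begin{equation}\label{eq:markov}
\g Y^m_A\perp\!\!\!\perp\g Y^m_{A'}\mid\g Y^m_B\qquad\text{for all }m\in V.
\end{equation}
No densities are assumed.

\section{The extremal variogram}\label{sec:vario}

Fix a root $m\in V$. For $q\in(0,1]$, write $\bP_q$, $\E_q$ and $\Var_q$ for probability, expectation and variance given $U_m<q$. The extremal variogram and its pre-asymptotic version are
\[
\Gamma^{(m)}_{ij}=\Var\{\log(W^m_i/W^m_j)\},\qquad
\Gamma^{(m)}_{ij}(q)=\Var_q\{\log(U_i/U_j)\},
\]
and we set $\Gamma^{(m)}_{ij}(0)=\Gamma^{(m)}_{ij}$. We work under the two assumptions of \citet{EV22}.
\begin{itemize}
\item[(B)] There are $\xi>0$ and $K_B<\infty$ such that, for all $I\subset V$ with $|I|\in\{2,3\}$ and all $q\in(0,1]$,
\[
\sup_{\g x\in[1,\infty]^{I}}\big|\bP(q/\g U_I\le\g x\mid\g U_I\not\ge q)-\bP(\g Y_I\le\g x\mid\g Y_I\not\le1)\big|\le K_Bq^\xi .
\]
\item[(T)] There are $\gamma>0$ and $K_W<\infty$ such that $\E (W^m_i)^{-\gamma}\le K_W$ for all $i,m\in V$.
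\end{itemize}
Put $\kappa=\gamma\xi/(1+\gamma+\xi)$. The letters $c,C$ denote positive constants that depend only on $\xi,K_B,\gamma,K_W$ and may change from line to line. In fixed dimension, (B) is used only through the next result.

\begin{proposition}\label{prop:tail}
Assume (B) and (T), and let $i,j,m\in V$. For all $q\in(0,1]$ and $x\ge1$,
\begin{equation}\label{eq:tail}
\bP_q(U_i\le q/x)\le x^{-1},\qquad \bP_q(U_i\ge qx)\le Cx^{-\kappa}.
\end{equation}
Each moment of $\log(U_i/U_j)$ under $\bP_q$ is bounded uniformly in $q$, and $q\mapsto\Gamma^{(m)}_{ij}(q)$ is continuous on $[0,1]$.
\end{proposition}

\section{Structure learning for extremal tree models}

\subsection{Population level}

Symmetric weights $\rho$ identify the tree $T$ as soon as
\begin{equation}\label{eq:cycle}
\rho_{ij}<\rho_{hl}\qquad\text{for all }\{h,l\}\notin E\text{ and }\{i,j\}\in\ph(hl;T).
\end{equation}

\begin{lemma}\label{lem:mst}
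If weights in $[0,\infty]$ satisfy~\eqref{eq:cycle}, then $T$ is their unique minimum spanning tree.
\end{lemma}

For the extremal correlation, this ordering is a hypothesis of the main theorem. It can be written as
\[
\mu_\chi:=\min_{\{h,l\}\notin E}\ \min_{\{i,j\}\in\ph(hl;T)}(\chi_{ij}-\chi_{hl})>0.
\]
For the variogram it follows from additivity along paths \citep[Proposition~4]{EV22}, of which we give a direct proof.

\begin{proposition}\label{prop:add}
Let $\g Y$ be an extremal graphical model on $T$ that satisfies (T). For all $h,l,m\in V$,
\begin{equation}\label{eq:add}
\Gamma^{(m)}_{hl}=\sum_{\{i,j\}\in\ph(hl;T)}\Gamma^{(m)}_{ij}<\infty,
\end{equation}
and $\Gamma^{(m)}_{hl}>0$ if and only if $\bP(Y_h\ne Y_l)>0$.
\end{proposition}

For $w_m\ge0$ with $\sum_mw_m=1$, the weights $\rho=\sum_mw_m\Gamma^{(m)}$ are additive as well. The path between non-adjacent nodes has at least two edges, so the right side of~\eqref{eq:cycle} exceeds the left side by at least
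\[
\mu_w:=\min_{\{i,j\}\in E}\sum_{m\in V}w_m\Gamma^{(m)}_{ij}.
\]

\subsection{Estimation}\label{sec:est}

Let $\g X_1,\dots,\g X_n$ be independent copies of $\g X$, with uniform versions $\g U_1,\dots,\g U_n$. Let $R_{ti}$ be the rank of $U_{ti}$ among $U_{1i},\dots,U_{ni}$. This is the rank of $X_{ti}$ counted from the top, with ties broken at random; see Remark~\ref{rem:ties} for other conventions. For $k=k_n\in\{1,\dots,n\}$ put $S_i=\{t:R_{ti}\le k\}$ and
\[
\hat\chi_{ij}=\frac{|S_i\cap S_j|}{k},\qquad
\hat\Gamma^{(m)}_{ij}=\widehat{\Var}\big(\log(R_{ti}/R_{tj}):t\in S_m\big),
\]
where $\widehat{\Var}$ is the sample variance with divisor $k$. These are the estimators of \citet{EV22} in the rank form used in their proofs. Normalizing factors common to all pairs do not affect the trees.

Let $\hat T_\chi$ and $\hat T^w_\Gamma$ be minimum spanning trees for the weights $-\log\hat\chi_{ij}$ and $\sum_mw_m\hat\Gamma^{(m)}_{ij}$. Here $w_m\ge0$ and $\max_mw_m>0$, and without loss of generality $\sum_mw_m=1$. The choice $w_m=1$ gives the tree $\hat T^{(m)}_\Gamma$ based on a single root.

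The following lemma replaces the analysis of empirical tail copulas. It makes no assumption on the dependence between the coordinates.

\begin{lemma}\label{lem:rank}
Let $e_{ti}=\log\{(n+1)U_{ti}/R_{ti}\}$. If $k\to\infty$, then for each $i\in V$
\[
\max_{S\subset\{1,\dots,n\},\,|S|=k}\ \frac1k\sum_{t\in S}e_{ti}^2\to0\qquad\text{in probability}.
\]
\end{lemma}

\begin{theorem}\label{th:vario}
Assume (B) and (T). If $k\to\infty$ and $k/n\to q\in[0,1]$, then $\hat\Gamma^{(m)}_{ij}\to\Gamma^{(m)}_{ij}(q)$ in probability for all $i,j,m\in V$.
\end{theorem}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\g Y$ be an extremal graphical model on the tree $T$.
\begin{itemize}
\item[(i)] Assume~\eqref{eq:doa}, and that $\chi_{hl}<\chi_{ij}$ whenever $\{i,j\}\in\ph(hl;T)$ and $\{i,j\}\ne\{h,l\}$. Then there is a $q^*>0$ such that $k\to\infty$ and $k/n\to q\in[0,q^*]$ imply
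\[
\bP(\hat T_\chi=T)\to1.
\]
\item[(ii)] Assume (B), (T), and that $\bP(Y_i\ne Y_j)>0$ for all $i\ne j$. Then there is a $q^*>0$ such that $k\to\infty$ and $k/n\to q\in[0,q^*]$ imply
\[
\bP(\hat T^w_\Gamma=T\text{ for all }w)\to1.
\]
In particular, $\bP(\hat T^{(m)}_\Gamma=T)\to1$ for every $m\in V$.
\end{itemize}
\end{theorem}

In \citet{EV22}, Theorem~\ref{th:vario} and part~(ii) require $k\ge n^\theta$ for some $\theta>0$. Those authors also remark that their method extends to serially dependent data under a high-level condition. We do not pursue that extension.

\begin{remark}\label{rem:ties}
Ties occur only if some $F_i$ has jumps. Theorem~\ref{th:main} remains true if tied observations receive any values between the smallest and the largest rank of their group, as happens when ranks are defined through empirical distribution functions. This is shown at the end of Appendix~\ref{app:main}.
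\end{remark}

\subsection{Estimation in growing dimensions}\label{sec:hd}

Replacing the laws of large numbers in the proofs by exponential inequalities gives bounds for finite samples. In this section the margins are continuous, $n\ge5$, and $d$ and the model may depend on $n$.

\begin{theorem}\label{th:chihd}
Let $\g Y$ be an extremal graphical model on $T$, and put $\delta_q=\max_{i\ne j}|\chi_{ij}(q)-\chi_{ij}|$. Then
\[
\bP(\hat T_\chi\ne T)\le3d^2\exp\{-k(\mu_\chi-2\delta_{k/n})_+^2/80\}.
\]
\end{theorem}

\begin{theorem}\label{th:gammahd}
Assume (B) and (T), and put $b_q=q^\kappa(1-\log q)^2$. There is a constant $C$ such that, for all $0\le p\le k/(\log n)^4$,
\begin{equation}\label{eq:conc}
\bP\Big\{\max_{i,j,m}|\hat\Gamma^{(m)}_{ij}-\Gamma^{(m)}_{ij}|>C\big(b_{k/n}+\sqrt{p/k}\big)\Big\}\le Cd^3e^{-p}.
\end{equation}
If $\g Y$ is an extremal graphical model on $T$, then
\begin{equation}\label{eq:treehd}
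\bP(\hat T^w_\Gamma\ne T)\le Cd^3\exp\Big(-k\Big\{\Big(\frac{\mu_w}{3C}-b_{k/n}\Big)_+^2\wedge\frac1{(\log n)^4}\Big\}\Big).
\end{equation}
\end{theorem}

The rate in~\eqref{eq:conc} is obtained in \citet[Theorem~1]{ELV21} for $n^\theta\le k\le n/2$ and $p$ up to order $k/(\log n)^8$, under an additional bound on the bivariate densities. Without that bound, their stochastic term has a further factor $\{\log(n/k)\}^2$. Theorem~4 of \citet{EV22} is deduced from their inequality. Both papers write the bias as $q^\kappa(\log q)^2$, which is of the same order as $b_q$ for $q\le1/2$.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

We first show that, for $1\le\lambda\le1/q$ and $x,y\ge1/\lambda$,
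\begin{equation}\label{eq:shift}
\big|\bP_q(q/U_i>x,\,q/U_j>y)-\bP(Y^m_i>x,\,Y^m_j>y)\big|\le C\lambda(\lambda q)^\xi .
\end{equation}
Apply (B) at level $\lambda q$ to a set $I$ of size three that contains $i,j,m$. Consider the events
\[
A=\{\g z:z_i>\lambda x,\ z_j>\lambda y,\ z_m>\lambda\}\subset A'=\{\g z:z_m>1\}.
\]
By inclusion--exclusion, the two conditional laws in (B) differ by at most $7K_B(\lambda q)^\xi$ on each of them, and both laws give $A'$ probability at least $1/3$. The two conditional probabilities of $A$ given $A'$ therefore differ by at most $C(\lambda q)^\xi$. By uniformity of $U_m$ and by~\eqref{eq:hom}, they equal $1/\lambda$ times the two probabilities in~\eqref{eq:shift}, which proves this bound.

The first inequality in~\eqref{eq:tail} holds because $U_i$ is uniform. For the second, $Y^m_i\ge W^m_i$ and Markov's inequality give $\bP(Y^m_i\le1/\lambda)\le K_W\lambda^{-\gamma}$. By~\eqref{eq:shift} with $j=i$,
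\begin{equation}\label{eq:low}
\bP_q(U_i\ge\lambda q)\le K_W\lambda^{-\gamma}+C\lambda^{1+\xi}q^\xi .
\end{equation}
If $x>1/q$, then $\bP_q(U_i\ge qx)=0$. Otherwise take $\lambda=x^{\kappa/\gamma}\le x$. Since $q\le1/x$, both terms in~\eqref{eq:low} are at most $Cx^{-\kappa}$, and~\eqref{eq:tail} follows.

Thus $\log(q/U_i)$ and $\log(q/U_j)$ have exponential tails under $\bP_q$, uniformly in $q$, and their difference has bounded moments. Letting $q\to0$ in~\eqref{eq:shift} for fixed $\lambda$ shows that this pair converges in distribution to $(\log Y^m_i,\log Y^m_j)$. The moments then converge too, so $\Gamma^{(m)}_{ij}(q)\to\Gamma^{(m)}_{ij}$. Continuity at $q>0$ follows by dominated convergence, since $\log(U_i/U_j)$ is square integrable. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:mst}}

Every edge of $T$ lies on a path with two edges, so its weight is finite by~\eqref{eq:cycle}. Hence any minimum spanning tree has finite weight. Suppose that it contains an edge $\{h,l\}\notin E$. Deleting this edge leaves two components, and some edge of $\ph(hl;T)$ joins them. Inserting that edge gives a strictly lighter spanning tree, a contradiction. \hfill$\Box$

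\subsection{Proof of Proposition~\ref{prop:add}}

Let $f\ge0$ be measurable and invariant under multiplication of its argument by positive scalars. For $s\in V$ and $t\ge1$, compute $t\,\E[f(\g Y)\g 1\{Y_m>t,Y_s>1\}]/\bP(Y_1>1)$ by conditioning either on $Y_m>1$ or on $Y_s>1$. Integrating out the Pareto variable in each case gives
\[
\E[f(\g W^m)\min(1,tW^m_s)]=\E[f(\g W^s)\min(t,W^s_m)].
\]
By (T), $W^m_s>0$ almost surely. Letting $t\to\infty$ yields the change of root formula
\begin{equation}\label{eq:root}
\E f(\g W^m)=\E[f(\g W^s)W^s_m].
\end{equation}
In particular $\E W^s_m=1$ for all $s,m$. Together with (T), this makes all variograms finite.

Let $s$ be an interior node of the path from $h$ to $l$. Split $V\setminus\{s\}$ into sets $A\ni h$ and $A'\ni l$ that are separated by $s$. By~\eqref{eq:markov}, the blocks $\g W^s_A$ and $\g W^s_{A'}$ are independent given $Y^s_s$. Since $\g W^s$ is independent of $Y^s_s$, they are independent. By~\eqref{eq:root}, the law of $\g W^m/W^m_s$ is the law of $\g W^s$ reweighted by $W^s_m$. This factor involves at most one of the two blocks, so they remain independent. Hence $W^m_h/W^m_s$ and $W^m_l/W^m_s$ are independent, and
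\[
\Gamma^{(m)}_{hl}=\Gamma^{(m)}_{hs}+\Gamma^{(m)}_{sl}.
\]
Repeating this along the path gives~\eqref{eq:add}.

If $\Gamma^{(m)}_{hl}=0$, then $W^m_h/W^m_l$ is constant, and the constant is one because both variables have mean one. By~\eqref{eq:root}, $W^s_h=W^s_l$ almost surely for every $s$. As some coordinate of $\g Y$ exceeds one, $Y_h=Y_l$ almost surely. The converse is clear. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:rank}}

Let $\Sigma_r$ be the partial sums of a sequence of independent standard exponential variables, and put $a_r=\log(\Sigma_r/r)$. The order statistics of $n$ independent uniform variables have the joint law of $(\Sigma_r/\Sigma_{n+1})_{r\le n}$. Listed by rank, the errors $e_{ti}$ therefore have the joint law of
\begin{equation}\label{eq:expo}
(a_r-a_{n+1})_{r\le n}.
\end{equation}
By the strong law of large numbers, $a_r\to0$ almost surely. For every set $J$ of $k$ ranks and every $N$,
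\[
\frac1k\sum_{r\in J}(a_r-a_{n+1})^2\le\frac2k\sum_{r\le N}a_r^2+2\sup_{r>N}a_r^2+2a_{n+1}^2 .
\]
The right side does not depend on $J$. Let $n\to\infty$ and then $N\to\infty$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:vario}}\label{app:vario}

Put $D_t=\log(U_{ti}/U_{tj})$, so that $\log(R_{ti}/R_{tj})=D_t-e_{ti}+e_{tj}$. All sample moments are taken over $t\in S_m$. The sample standard deviation is a seminorm bounded by the root mean square, so Lemma~\ref{lem:rank} gives
\[
(\hat\Gamma^{(m)}_{ij})^{1/2}=\widehat{\Var}(D_t)^{1/2}+o_{\bP}(1).
\]
Let $Q=\min_{t\notin S_m}U_{tm}$ be the $(k+1)$th order statistic in coordinate $m$, with $Q=1$ if $k=n$. Then $Q\to q$ in probability. Condition on $S_m$ and on the observations outside $S_m$. The only constraints on the other $k$ observations are $U_{tm}<Q$, so they are conditionally independent with law $\bP_Q$. By Proposition~\ref{prop:tail}, the conditional fourth moment of $D_t$ is at most $C$. Chebyshev's inequality for the sample means of $D_t$ and $D_t^2$, followed by the continuity in Proposition~\ref{prop:tail}, gives
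\[
\widehat{\Var}(D_t)=\Gamma^{(m)}_{ij}(Q)+O_{\bP}(k^{-1/2})=\Gamma^{(m)}_{ij}(q)+o_{\bP}(1).
\]
This proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

A strict inequality survives if both sides move by less than half of their difference. By Lemma~\ref{lem:mst} and Proposition~\ref{prop:add}, we therefore have
\begin{equation}\label{eq:gap}
\begin{aligned}
\max_{i\ne j}|\hat\chi_{ij}-\chi_{ij}|<\mu_\chi/2\quad&\Longrightarrow\quad\hat T_\chi=T,\\
\max_{i,j,m}|\hat\Gamma^{(m)}_{ij}-\Gamma^{(m)}_{ij}|<\mu_w/2\quad&\Longrightarrow\quad\hat T^w_\Gamma=T.
\end{aligned}
\end{equation}

(i) Let $S_i'=\{t:U_{ti}<k/n\}$. One of $S_i$ and $S_i'$ contains the other, and thus
\begin{equation}\label{eq:counts}
\big|k\hat\chi_{ij}-|S_i'\cap S_j'|\big|\le\big||S_i'|-k\big|+\big||S_j'|-k\big|.
\end{equation}
The counts $|S_i'\cap S_j'|$, $|S_i'|$ and $|S_j'|$ are binomial with means $k\chi_{ij}(k/n)$, $k$ and $k$, and with variances at most $k$. Hence $\hat\chi_{ij}=\chi_{ij}(k/n)+O_{\bP}(k^{-1/2})$. Choose $q^*$ such that $|\chi_{ij}(q)-\chi_{ij}|\le\mu_\chi/4$ for all $i,j$ and $q\le2q^*$, and apply~\eqref{eq:gap}.

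(ii) By Proposition~\ref{prop:add}, $\mu=\min_m\min_{\{i,j\}\in E}\Gamma^{(m)}_{ij}$ is positive, and $\mu_w\ge\mu$ for all $w$. By Proposition~\ref{prop:tail}, we can choose $q^*$ such that $|\Gamma^{(m)}_{ij}(q)-\Gamma^{(m)}_{ij}|\le\mu/4$ for all $i,j,m$ and $q\le q^*$. Now apply Theorem~\ref{th:vario} and~\eqref{eq:gap}. \hfill$\Box$

\paragraph{Proof of Remark~\ref{rem:ties}.}
Take $q^*<q_0/2$. Observations with $U_{ti}<q_0$ are not tied in coordinate $i$. With probability tending to one, all others have ranks above $nq_0/2>k$. On this event, a change of convention leaves the sets $S_i$, and hence $\hat\chi_{ij}$, unchanged. It moves $\log R_{ti}$ by at most $\log(2/q_0)\g 1\{U_{ti}\ge q_0\}$. By the conditioning in Appendix~\ref{app:vario} and by~\eqref{eq:tail}, the proportion of $t\in S_m$ with $U_{ti}\ge q_0$ is at most $C(q/q_0)^\kappa+o_{\bP}(1)$. Thus $(\hat\Gamma^{(m)}_{ij})^{1/2}$ moves by at most $C\log(2/q_0)(q/q_0)^{\kappa/2}+o_{\bP}(1)$, and~\eqref{eq:gap} still applies after decreasing $q^*$. \hfill$\Box$

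\subsection{Proofs of Theorems~\ref{th:chihd} and~\ref{th:gammahd}}\label{app:hd}

We use Bernstein's inequality \citep[Chapter~2]{BLM13}: if $Z$ is a sum of independent centered variables bounded by $M$ in absolute value, and $\Var Z\le v$, then $\bP(|Z|\ge x)\le2\exp\{-x^2/(2v+2Mx/3)\}$.

Applied with $x=ks/3$ to the three counts in~\eqref{eq:counts}, it gives
\[
\bP\{|\hat\chi_{ij}-\chi_{ij}(k/n)|\ge s\}\le6e^{-ks^2/20},\qquad 0\le s\le1.
\]
Theorem~\ref{th:chihd} follows from~\eqref{eq:gap} and a union bound over pairs, with $s=(\mu_\chi/2-\delta_{k/n})_+$.

Similarly,~\eqref{eq:treehd} follows from~\eqref{eq:gap} and~\eqref{eq:conc}, with $-p$ equal to the exponent in~\eqref{eq:treehd}. For~\eqref{eq:conc} it suffices to treat fixed $i,j,m$ with failure probability $Ce^{-p}$, and we may assume $p\ge4$. Put $\eps=\sqrt{p/k}$ and $\ell=\log(n+1)$. Then $\eps\ell^2\le4$ and $p\le k/6$.

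\paragraph{Bias.}
Take $\lambda=q^{-\kappa/\gamma}$, so that the bounds in~\eqref{eq:shift} and~\eqref{eq:low} are at most $Cq^\kappa$. Raising an argument $x<1/\lambda$ or $y<1/\lambda$ to $1/\lambda$ changes each probability in~\eqref{eq:shift} by at most $Cq^\kappa$. Hence the left side of~\eqref{eq:shift} is at most $Cq^\kappa$ for all $x,y>0$. Hoeffding's identity \citep[Lemma~2]{L66} states that, for square integrable $Z,Z'$,
\[
\Cov(Z,Z')=\iint\{\bP(Z>u,Z'>v)-\bP(Z>u)\bP(Z'>v)\}\,du\,dv .
\]
Apply it to $(\log(q/U_i),\log(q/U_j))$ under $\bP_q$ and to $(\log Y^m_i,\log Y^m_j)$. The two integrands differ by at most $Cq^\kappa$. Each is bounded in absolute value by $Ce^{-c\max(|u|,|v|)}$, by~\eqref{eq:tail} and its limit as $q\to0$. Splitting the integral at $\max(|u|,|v|)=C(1-\log q)$ shows that the covariances differ by at most $Cb_q$. The case $i=j$ is included, and so
\begin{equation}\label{eq:bias}
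|\Gamma^{(m)}_{ij}(q)-\Gamma^{(m)}_{ij}|\le Cb_q,\qquad q\in(0,1].
\end{equation}

\paragraph{Known margins.}
By Bernstein's inequality for binomial counts, $k/(2n)\le Q\le2k/n$ outside an event of probability $4e^{-k/6}\le4e^{-p}$. Condition as in Appendix~\ref{app:vario}, with $Q$ in this range, so that $b_Q\le Cb_{k/n}$. Put $\bar U_{ti}=U_{ti}\vee(n+1)^{-1}$ and $\bar D_t=\log(\bar U_{ti}/\bar U_{tj})$. Then $|\bar D_t|\le|D_t|\wedge\ell$, and for $t\in S_m$
\[
\E_Q\log^2(\bar U_{ti}/U_{ti})\le\frac1Q\int_0^{1/(n+1)}\log^2\{(n+1)u\}\,du\le\frac4k .
\]
Therefore $|\Var_Q\bar D_t-\Gamma^{(m)}_{ij}(Q)|\le Ck^{-1/2}$. By Bernstein's inequality and Proposition~\ref{prop:tail}, outside an event of probability $6e^{-p}$, the sample means of $\bar D_t^\alpha$ for $\alpha=1,2,4$ are within $C(\eps+\ell^\alpha\eps^2)$ of their expectations. Write $|v|_\alpha=(k^{-1}\sum_{t\in S_m}|v_t|^\alpha)^{1/\alpha}$. Using $\eps\ell^2\le4$ and~\eqref{eq:bias}, we obtain
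\begin{equation}\label{eq:oracle}
|\widehat{\Var}(\bar D_t)-\Gamma^{(m)}_{ij}|\le C(b_{k/n}+\eps),\qquad|\bar D|_4\le C .
\end{equation}

\paragraph{Ranks.}
We now argue unconditionally. Put $\bar e_{ti}=\log\{(n+1)\bar U_{ti}/R_{ti}\}$, so that $|\bar e_{ti}|\le|e_{ti}|\wedge\ell$. Let $\eta_r$ be the value of $|\bar e_{ti}|$ at the observation with $R_{ti}=r$. Chernoff's bound for $\Sigma_r$ gives
\[
\bP(|a_r|>y)\le2e^{-r(e^{-y}-1+y)}\le2e^{-r\min(y,y^2)/3},\qquad y>0,
\]
and hence $\|a_r\|_{L^p}\le C(\sqrt{p/r}+p/r)$. By~\eqref{eq:expo}, $\|\eta_r\|_{L^p}\le C\sqrt{p/r}$ for $r>p$. For $r\le p$ we use $\eta_r\le\ell$. Define
\[
A_1=\Big(\frac1k\sum_{r\le k}\eta_r^{4/3}\Big)^{3/4},\qquad
A_2=\Big(\frac1k\sum_{r>k}\eta_r^4\Big)^{1/4},\qquad
A_3=\Big(\frac1k\sum_{r\le k}\eta_r^4\Big)^{1/4}.
\]
The triangle inequality in $L^{3p/4}$ and in $L^{p/4}$ yields
\[
\|A_1\|_{L^p}\le C(\eps^{3/2}\ell+\eps)\le C\eps,\qquad
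\|A_2\|_{L^p}\le C\eps,\qquad
\|A_3\|_{L^p}\le C\eps^{1/2}\ell\le C.
\]
By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Split $S_m$ according to whether $R_{ti}\le k$, and use $|\cdot|_{4/3}\le|\cdot|_4$ on the part where $R_{ti}>k$. Outside an event of probability $3e^{-p}$, this gives
\[
|\bar e_{\cdot i}|_{4/3}\le A_1+A_2\le C\eps,\qquad|\bar e_{\cdot i}|_4\le A_3+A_2\le C .
\]
The same holds for $j$. With $v_t=\bar e_{tj}-\bar e_{ti}$ we have $\log(R_{ti}/R_{tj})=\bar D_t+v_t$. H\"older's inequality and the second bound in~\eqref{eq:oracle} now give
\[
|\hat\Gamma^{(m)}_{ij}-\widehat{\Var}(\bar D_t)|=|\widehat{\Cov}(v_t,2\bar D_t+v_t)|\le2\,|v|_{4/3}\,|2\bar D+v|_4\le C\eps .
\]
Together with the first bound in~\eqref{eq:oracle}, this proves~\eqref{eq:conc}. \hfill$\Box$

\end{document}
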